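# Adaptive pointwise estimation of a conditional density under an arbitrary design

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the estimation of $f(x,\cdot)$, the conditional density of $Y$ given $X=x$, at a fixed point $x$ and under $\mathbb L_2$ loss. Bertin, Lacour and Rivoirard obtained adaptive rates on anisotropic Hölder balls when $X$ has a density bounded above and below near $x$. We remove all assumptions on the design. For every configuration of the covariates, we find the minimax risk up to constants and determine which families of rates a single estimator can attain. This characterization is exact up to constants for a bounded number of classes. On the whole anisotropic scale it is exact up to a factor $\sqrt{\log\log n}$, and this factor can occur. If the design density is at least $\delta$ near $x$, we obtain the adaptive rate $(n\delta)^{-\bar\alpha/(2\bar\alpha+1)}$ with no logarithm and no other dependence on the design. Finally, we give designs for which adaptation costs a power of $n$, and we locate the threshold at which this cost appears.

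## 1 Introduction

### 1.1 Motivation

Let $(X_i,Y_i)_{1\le i\le n}$ be an i.i.d. sample in $\mathbb R^{d_1}\times\mathbb R^{d_2}$ and set $d=d_1+d_2$. Write $P_X$ for the law of $X_i$ and $f_t=f(t,\cdot)$ for the density of $Y_i$ given $X_i=t$. For a fixed point $x$ and $q\ge1$, the risk of an estimator $\tilde f$ of $f_x$ is
$$R_x(\tilde f,f)=\big(\mathbb E\|\tilde f-f_x\|^q\big)^{1/q},$$
where $\|\cdot\|$ is the norm of $\mathbb L_2=\mathbb L_2(\mathbb R^{d_2})$.

This problem was studied by Bertin, Lacour and Rivoirard (2016), cited below as BLR. They assume that $X$ has a density $\mathrm f_X$ which, near $x$, is bounded and at least $\delta>0$. On a Hölder ball with parameters $(\alpha,L)$, and with $1/\bar\alpha=\sum_r1/\alpha_r$, their benchmark is
$$\Big(\frac{\prod_rL_r^{1/\alpha_r}}{n\delta}\Big)^{\bar\alpha/(2\bar\alpha+1)}.\tag{1.1}$$
Their adaptive kernel rule reaches (1.1) up to an additive term, namely $\delta^{-1}$ times the uniform error of an estimator of $\mathrm f_X$. Their projection rule reaches the right power of $n$, with a constant that depends further on $\delta$ and $\|\mathrm f_X\|_\infty$. Its analysis is written for $d_1=1$. It uses the commutation of projections in $\mathbb L_2(P_X)$, which can fail when $d_1\ge2$.

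This leaves three questions.

1. Can (1.1) be attained adaptively under the sole assumption $\mathrm f_X\ge\delta$ near $x$?
2. What is the minimax risk when the design density vanishes, explodes or does not exist?
3. For which designs is adaptation free, and what does it cost otherwise?

Other work on conditional densities concerns different losses. Efromovich (2007), Li, Neykov and Balakrishnan (2022) and Bilodeau, Foster and Roy (2023) integrate the loss over the covariate. Nguyen, Lacour and Rivoirard (2022) estimate $f(x,y)$ at one point, using an estimator of $\mathrm f_X$ and with a logarithmic loss. Degenerate geometries have been studied for real-valued targets: see Gaïffas (2005, 2007) for regression with a regularly varying design, and Bertin and Klutchnikoff (2026) for isotropically smooth densities on known singular domains.

Two general theories are close to our approach. Cai and Low (2005) describe adaptation for a real linear functional in Gaussian white noise through a between-class modulus of continuity. Juditsky and Nemirovski (2021) reduce adaptation over finitely many convex sets to pairwise problems, in Gaussian, Poisson and discrete models with repeated observations. Neither gives the risk in the present problem.

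### 1.2 Strategy and contributions

We work conditionally on $X_1,\dots,X_n$, which may then be any $n$ points. Two quantities computed from these points govern the problem: a multiscale modulus $\rho_\theta$ attached to each smoothness class, and a scalar modulus $\omega_{\theta\theta'}$ attached to each pair of classes.

- Theorem 1 is an oracle inequality for a rule of Goldenshluger–Lepski type. It needs no commutation property and no assumption on the design.
- Theorems 2 and 3 are the main results. They show that $\rho_\theta$ is the minimax risk, and that $\rho$ and $\omega$ determine the attainable families of rates. This answers questions 2 and 3, with the precision stated in the abstract.
- Theorem 4 answers question 1 positively in every dimension. It also covers design densities that vanish polynomially at $x$.
- Propositions 2 and 3 show that adaptation may cost a power of $n$, and that the factor $\sqrt{\log\log n}$ cannot be removed from the characterization.

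The modulus $\omega$ does not involve the smoothness in $y$. Estimating $f_x$ is an infinite-dimensional problem, whereas choosing between two estimates is a one-dimensional one. This difference explains why adaptation is often free here, although it is not free in pointwise regression.

Our weights are defined by convex programs, and we make no claim about computing time. The smoothness ranges over an arbitrary compact interval. The procedure uses an upper bound $F$ on $f$; in Theorem 4 one may take $F=\log n$ at no cost.

### 1.3 Overview and notations

Section 2 describes the selection rule and Section 3 the function classes. Section 4 introduces the estimators and the oracle inequality. Rates are given in Section 5 and examples in Section 6. Proofs are in Section 7 and in the Appendix.

Throughout, $n\ge3$, and $R_x^X$ denotes the risk conditional on $X_1,\dots,X_n$. The Euclidean norm is $|\cdot|$. For a real function $g$, a real or Hilbert-valued function $G$ on $\mathbb R^{d_1}$, and $w\in\mathbb R^n$, put
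$$|g|_X^2=\sum_{i=1}^ng(X_i)^2,\qquad \mathcal B_wG=G(x)-\sum_{i=1}^nw_iG(X_i).$$
We identify $f$ with the map $t\mapsto f_t$. The $k$th difference with step $s$ in coordinate $r$ is $\Delta^k_{r,s}$. Estimators may be randomized, and choices that depend on the design are understood as measurable selections.

We fix an integer $k\ge2$ and $\alpha_*\in(0,1]$. Unless stated otherwise, the positive constants $c,C$ depend only on $d,k,\alpha_*,q$. The constants $c_F,C_F$ may also depend on $F$. None of them depends on $n$ or on the design.

## 2 Methodology

### 2.1 The selection rule

Assume that $f\le F$. Draw independent uniform signs $\xi_1,\dots,\xi_n$. Let $(\hat f_m)_{m\in\mathcal M}$ be $M$ estimators with values in $\mathbb L_2$, depending only on the design, the signs, and the $Y_i$ with $\xi_i=1$. Let $\sigma_m>0$ be penalties depending only on the design. For $m\neq m'$ set
$$u_{mm'}=\frac{\hat f_m-\hat f_{m'}}{\|\hat f_m-\hat f_{m'}\|}\qquad(0/0=0).$$
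Given estimates $T_{mm'}=-T_{m'm}$ of the real numbers $\langle f_x,u_{mm'}\rangle$, define
$$A(m)=\max_{m'\ne m}\big\{\langle\hat f_m,u_{mm'}\rangle-T_{mm'}-\sigma_{m'}\big\}_+,\qquad \hat m\in\operatorname*{arg\,min}_m\{A(m)+\sigma_m\}.\tag{2.1}$$
An empty maximum is zero. If $m\ne\hat m$, antisymmetry gives
$$\begin{aligned}\|\hat f_m-\hat f_{\hat m}\|&=\big(\langle\hat f_m,u_{m\hat m}\rangle-T_{m\hat m}\big)+\big(\langle\hat f_{\hat m},u_{\hat mm}\rangle-T_{\hat mm}\big)\\&\le A(m)+\sigma_{\hat m}+A(\hat m)+\sigma_m\le2A(m)+2\sigma_m.\end{aligned}\tag{2.2}$$

### 2.2 The auxiliary statistics

Each pair receives its own weights $w^{mm'}=w^{m'm}\in\mathbb R^n$, depending only on the design. Put
$$z_{mm'}=1+\log M+q\,|\log(\sigma_m/\sigma_{m'})|,\qquad \tau_{mm'}=|w^{mm'}|\sqrt{F/z_{mm'}}.$$
With $[\cdot]_\tau$ denoting clipping to $[-\tau,\tau]$, set
$$T_{mm'}=\sum_{i=1}^n(1-\xi_i)\big[w_i^{mm'}u_{mm'}(Y_i)\big]_{\tau_{mm'}}.\tag{2.3}$$

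### 2.3 Discussion

The form of (2.1) comes from Goldenshluger and Lepski (2011). Comparing two estimators along their difference is the minimum distance idea of Devroye and Lugosi (2001) and Goldenshluger (2009). Truncation at a level depending on the confidence is standard in robust mean estimation (Catoni, 2012).

In our setting there is in general no observation at $x$, so $\langle f_x,u\rangle$ cannot be estimated without bias. We shall choose $w^{mm'}$ so that the bias is small as soon as one of the two candidate classes contains $f$. The sample is split at random because a fixed half of an arbitrary design may carry no information about $f_x$.

## 3 Assumptions

Let $1\le F\le n$ and $\Theta_n=[\alpha_*,k-1]^d\times[1,n]^d$. For $\theta=(\alpha,L)\in\Theta_n$, let $\mathcal F_\theta$ be the class of conditional densities satisfying the following two conditions.

- $(A_1)$ $f\le F$, and $t\mapsto f_t$ is continuous from $\mathbb R^{d_1}$ to $\mathbb L_2$.
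- $(A_2)$ $\|(\Delta_{r,s}^kf)(t,\cdot)\|\le L_r|s|^{\alpha_r}$ for all $t$, $s$ and $1\le r\le d$.

Note that $\|f_t\|\le\sqrt F$. No condition is placed on the support of $f_t$.

These classes contain the Hölder balls of BLR, with their support condition imposed at every $t$. Indeed, suppose that $f$ lies in their ball $\mathcal H_d(\alpha,L)$ and that every $f_t$ is supported in a set of finite measure $b$. Then $1/b\le\sup f\le\min_rL_r$. Moreover $|\Delta_{r,s}^kf|\le2^kL_r|s|^{\alpha_r}$, and each slice of this difference is supported in a set of measure at most $(k+1)b$. Hence $f\in\mathcal F_{(\alpha,C_bL)}$ when $F\ge\min_rL_r$, with $C_b=b\vee2^k\sqrt{(k+1)b}$.

We also need the scalar class $\mathcal G_\theta$. It consists of the continuous $g:\mathbb R^{d_1}\to\mathbb R$ such that $|g|\le\sqrt F$ and $|\Delta^k_{r,s}g|\le L_r|s|^{\alpha_r}$ for all $s$ and $r\le d_1$.

## 4 Weighted projection rules

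### 4.1 Two moduli

For $0<a\le1$, set
$$h_r(a)=(a/L_r)^{1/\alpha_r},\qquad D_\theta(a)=\prod_{r>d_1}h_r(a)^{-1}.$$
Let $a_j=2^{-kj}$ and $D_j=D_\theta(a_j)$, and let $J$ be the first index with $a_J\le n^{-1/2}$. Then $h_r(a_{j+1})\le h_r(a_j)/2$ and $D_j\ge1$. Put $\bar a_0=\sqrt F$ and $\bar a_j=a_j$ for $j\geq1$.

For a Hilbert space $\mathbb H$, let $\mathcal E_\theta(\mathbb H)$ be the set of families $(G_j)_{0\le j\le J}$ of continuous maps $\mathbb R^{d_1}\to\mathbb H$ such that, for all $t$, $s$ and $r\le d_1$,
$$\|G_j(t)\|\le\bar a_j\ \text{ for every }j,\qquad\sum_j\|\Delta_{r,s}^kG_j(t)\|^2\le L_r^2|s|^{2\alpha_r}.$$

**Definition 1.** For $\theta,\theta'\in\Theta_n$ and $\epsilon>0$,
$$\rho_\theta^2=\sup\Big\{\sum_{j=0}^Jg_j(x)^2:\ (g_j)\in\mathcal E_\theta(\mathbb R),\ |g_j|_X^2\le D_j\text{ for all }j\Big\},$$
$$\omega_{\theta\theta'}(\epsilon)=\sup\big\{g(x):\ g\in\mathcal G_\theta+\mathcal G_{\theta'},\ |g|_X\le\epsilon\big\}.$$

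The second quantity is the between-class modulus of Cai and Low (2005) for scalar regression on the design. Using constant functions and scaling, we get for $\epsilon,\lambda\ge1$
$$\rho_\theta,\ \omega_{\theta\theta'}(\epsilon)\in[n^{-1/2},2\sqrt F],\qquad\omega_{\theta\theta'}(\lambda\epsilon)\le\lambda\,\omega_{\theta\theta'}(\epsilon),\qquad\omega_{\theta\theta}(1)\le2\rho_\theta.\tag{4.1}$$

**Lemma 1.**

(a) *There are $w_0,\dots,w_J\in\mathbb R^n$ such that, for all $(G_j)\in\mathcal E_\theta(\mathbb L_2)$,*
$$\sum_j\big(\|\mathcal B_{w_j}G_j\|^2+D_j|w_j|^2\big)\le\rho_\theta^2.$$

(b) *There is $w\in\mathbb R^n$ such that $|\mathcal B_wg|+\epsilon|w|\le\omega_{\theta\theta'}(\epsilon)$ for all $g\in\mathcal G_\theta+\mathcal G_{\theta'}$.*

(c) *For $0<a\le1$, $\ \rho_\theta\le2a+2\omega_{\theta\theta}\big(D_\theta(a)^{1/2}\big)$.*

Part (b) is the duality of Donoho (1994). Part (a) is in the spirit of the hardest rectangular subproblems of Donoho, Liu and MacGibbon (1990).

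### 4.2 The estimator for one class

Consider the frequency boxes $B_j=\prod_{r>d_1}[-1/h_r(a_j),1/h_r(a_j)]$, with $B_{-1}=\emptyset$. Let $\Pi_j$ be the orthogonal projection of $\mathbb L_2$ onto the functions with spectrum in $B_j\setminus B_{j-1}$. It is the convolution with a real function $K_j$, and $\|K_j\|^2\le D_j$ by Plancherel's formula. With the weights of Lemma 1(a), define
$$\hat f_\theta=\sum_{i=1}^n(1+\xi_i)\sum_{j=0}^Jw_{j,i}\,K_j(\cdot-Y_i).\tag{4.2}$$
Unlike a product kernel rule, this estimator weights the covariates differently in each frequency band.

We call $\theta$ and $\theta'$ *neighbours* if $|\alpha_r-\alpha'_r|\le1/\log n$ and $1/2\le L_r/L_r'\le2$ for all $r$.

**Proposition 1.** *For every design, every neighbour $\theta'$ of $\theta$ and every $f\in\mathcal F_{\theta'}$, we have $R_x^X(\hat f_\theta,f)\le C\rho_\theta$.*

### 4.3 Oracle inequality

**Theorem 1.** *In the setting of Section 2, assume that $f\le F$ and that*
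$$14\sqrt{Fz_{mm'}}\,|w^{mm'}|\le\sigma_m\vee\sigma_{m'}\quad\text{for all }m\ne m'.\tag{4.3}$$
*Then, for every design,*
$$R_x^X(\hat f_{\hat m},f)\le\min_{m\in\mathcal M}\Big[3R_x^X(\hat f_m,f)+(3+q)\sigma_m+\max_{m'\ne m}\big\{2\|\mathcal B_{w^{mm'}}f\|-\sigma_{m'}\big\}_+\Big].$$

Condition (4.3) involves the noise level of a single linear functional. The dimensions $D_j$ do not appear in it.

## 5 Rates of convergence

Let $\Theta\subset\Theta_n$ be nonempty. Let $\psi=(\psi_\theta)_{\theta\in\Theta}$ be positive target rates, which may depend on the design. The price of $\psi$ is
$$\mathcal P(\psi)=\inf_{\tilde f}\sup_{\theta\in\Theta}\sup_{f\in\mathcal F_\theta}\frac{R_x^X(\tilde f,f)}{\psi_\theta}.$$
For $M\ge1$, put $z_{\theta\theta'}=1+\log M+q|\log(\psi_\theta/\psi_{\theta'})|$ and
$$\Lambda_M(\psi)=\sup_{\theta\in\Theta}\frac{\rho_\theta}{\psi_\theta}\ \vee\ \sup_{\theta,\theta'\in\Theta}\frac{\omega_{\theta\theta'}\big(\sqrt{Fz_{\theta\theta'}}\big)}{\psi_\theta\vee\psi_{\theta'}}.$$

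### 5.1 Lower bound

**Theorem 2.** *For every design, every $\Theta$ and every $\psi$,*
$$\mathcal P(\psi)\ge c_F\Lambda_1(\psi).$$
*For deterministic $\psi$ and any known $P_X$, the same bound holds for the unconditional risk $R_x$, with $|g|_X^2$ replaced by $n\int g^2dP_X$ in Definition 1.*

### 5.2 Upper bound for every design

Cut $[\alpha_*,k-1]$ into $O(\log n)$ intervals of length at most $1/\log n$, and cut $[1,n]$ at the powers of two. This partitions $\Theta_n$ into cells whose elements are neighbours. From now on, $M$ is the number of cells that meet $\Theta$, so that
$$M\le|\Theta|\wedge C(\log n)^{2d}.$$

Suppose that $\Lambda_M(\psi)<\infty$. Then $\inf\psi>0$ by (4.1). In each of the $M$ cells, pick $m\in\Theta$ such that $\psi_m$ is at most twice the infimum of $\psi$ on the cell. Apply the rule (2.1) with

- the estimators $\hat f_m$ of (4.2);
- the penalties $\sigma_m=C_\star\Lambda_M(\psi)\psi_m$, where the constant $C_\star$ is fixed in Section 7.4;
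- the weights $w^{mm'}$ of Lemma 1(b) for $\epsilon=\sqrt{Fz_{mm'}}$.

Let $\hat f^{\psi}$ be the projection of $\hat f_{\hat m}$ onto the centred ball of radius $\sqrt F$ in $\mathbb L_2$.

**Theorem 3.** *For every design and all $\theta\in\Theta$,*
$$\sup_{f\in\mathcal F_\theta}R_x^X(\hat f^\psi,f)\le C\Lambda_M(\psi)\,\psi_\theta.$$

Theorems 2 and 3, Proposition 1 and (4.1) give the following characterization.

**Corollary 1.** *For every design and every $\theta\in\Theta_n$,*
$$c_F\rho_\theta\le\inf_{\tilde f}\sup_{f\in\mathcal F_\theta}R_x^X(\tilde f,f)\le C\rho_\theta.$$
*For every $\Theta$ and $\psi$,*
$$c_F\Lambda_1(\psi)\le\mathcal P(\psi)\le C\Lambda_M(\psi)\le C\sqrt{1+\log M}\;\Lambda_1(\psi),\tag{5.1}$$
*and $1+\log M\le C\log\log n$.*

The canonical choice is $\psi=\rho$. The estimator $\hat f^\rho$ uses neither $P_X$ nor the true smoothness. If some estimator has risk at most $A\rho_\theta$ on every $\mathcal F_\theta$, $\theta\in\Theta$, then $\hat f^\rho$ has risk at most $C_FA\sqrt{1+\log M}\,\rho_\theta$ on each of them.

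### 5.3 Upper bound for random designs

Let $\gamma_1,\dots,\gamma_{d_1}\ge0$, set $\gamma_r=0$ for $r>d_1$, and put $\nu_\gamma(dt)=\prod_{r\le d_1}|t_r-x_r|^{\gamma_r}dt$. For $0<\delta\le1$, consider the conditions

- $(D_-)$ $P_X\ge\delta\nu_\gamma$ on $x+[0,1/\log n]^{d_1}$;
- $(D_+)$ $P_X\le C_0\delta\nu_\gamma$ on $x+[-1/\log n,1/\log n]^{d_1}$.

Define
$$\frac1{\bar\alpha_\gamma}=\sum_{r=1}^d\frac{1+\gamma_r}{\alpha_r},\qquad\psi_\theta(N)=\Big(\frac1N\prod_{r=1}^dL_r^{(1+\gamma_r)/\alpha_r}\Big)^{\bar\alpha_\gamma/(2\bar\alpha_\gamma+1)}.$$

**Theorem 4.** *Let $\Theta=[\alpha_*,k-1]^d\times[1,\log n]^d$ and $1\le F\le\log n$. Allow constants to depend also on $\gamma$. There is a constant $C_1$ such that the following holds whenever $n\delta\ge(\log n)^{C_1}$.*

(i) *There is an estimator $\hat f$, which does not depend on $\theta$, $\delta$ or $P_X$, such that under $(D_-)$*
$$\sup_{f\in\mathcal F_\theta}R_x(\hat f,f)\le C\psi_\theta(n\delta)\quad\text{for all }\theta\in\Theta.$$

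(ii) *Under $(D_-)$ and $(D_+)$, the estimator $\hat f^\rho$, which does not use $\gamma$ either, satisfies the same bound. Moreover, the minimax risk on $\mathcal F_\theta$ is at least $c\psi_\theta(n\delta)$, even if $P_X$ is known. In this part $c$ and $C$ also depend on $C_0$.*

Take $\gamma=0$ and $F=\log n$. By Section 3, part (i) gives (1.1) on the balls of BLR for large $n$. There is no term for the estimation of $\mathrm f_X$, and the constant involves neither $\delta$ nor $\|\mathrm f_X\|_\infty$. The law $P_X$ may have a singular part, and $x$ may be a corner of its support.

## 6 Examples

In this section $d_1=2$, $d_2=1$, $x=0$ and $F$ is fixed. Constants may depend on all fixed parameters.

### 6.1 A polynomial price

Let $\beta_1>\beta_2$ and $\beta_3$ belong to $[\alpha_*,k-1]$. Let $\theta$ and $\theta'$ have smoothness $(\beta_1,\beta_2,\beta_3)$ and $(\beta_2,\beta_1,\beta_3)$, with all $L_r=1$. Take $\ell>0$ and $\kappa\ge\beta_1/\min(\beta_2,1/2)$. Let $(U,V)$ satisfy
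$$\mathbb P(U\le t)=t^\ell\ \text{ on }[0,1],\qquad 0\le V\le U^\kappa.$$
Let $X$ equal $(U,V)$ or $(V,U)$ according to an independent fair coin. This includes the uniform law on two segments ($\ell=1$, $V=0$). It also includes the uniform law on two cusps ($\ell=\kappa+1$), which has a bounded density.

**Proposition 2.** *Put $v_n=n^{-1/(2+\ell/\beta_1+1/\beta_3)}$ and $v_n'=n^{-1/(2+\ell/\beta_2)}$. Whether or not $P_X$ is known, the minimax value of $R_x$ is of order $v_n$ on each of $\mathcal F_\theta$ and $\mathcal F_{\theta'}$, and of order $v_n\vee v'_n$ on their union. Hence adaptation is free if and only if*
$$\ell\Big(\frac1{\beta_2}-\frac1{\beta_1}\Big)\le\frac1{\beta_3},$$
*and otherwise it costs a power of $n$.*

So the free adaptation found by BLR does not extend to all designs. Polynomial costs were known for scalar functionals: Example 2 of Cai and Low (2005) uses different smoothness on the two sides of a point. Here the cost comes from the design, and it disappears when the classes are rough enough in $y$.

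### 6.2 The iterated logarithm

**Proposition 3.** *For all large $n$, there are a design and a set $\Theta\subset\Theta_n$ with $\lfloor\sqrt{\log n}\rfloor$ elements such that*
$$\Lambda_1(\rho)\le C\qquad\text{and}\qquad\mathcal P(\rho)\ge c\sqrt{\log\log n}.$$

For this design, adaptation to any two of the classes is free, but adaptation to all of them is not. In particular, the last factor in (5.1) cannot be improved in general.

## 7 Proofs

We use two standard inequalities (Boucheron, Lugosi and Massart, 2013, Theorems 2.10 and 6.2). If $Z_i$ are independent and real, with $|Z_i|\le b$ and $\sum\mathbb EZ_i^2\le V$, then
$$\mathbb P\Big(\sum(Z_i-\mathbb EZ_i)>\sqrt{2Vt}+bt/3\Big)\le e^{-t}.\tag{7.1}$$
If $Z_i$ are independent in a Hilbert space, with $\|Z_i\|\le b_i$ and $\sum b_i^2\le v^2$, then $\mathbb E\|\sum(Z_i-\mathbb EZ_i)\|\le v$, and the bounded differences inequality gives
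$$\mathbb P\Big(\Big\|\sum(Z_i-\mathbb EZ_i)\Big\|>v(1+\sqrt{2t})\Big)\le e^{-t}.\tag{7.2}$$

Smoothness of test functions is checked as follows. If $\|g\|\le b$ and $\|\partial_r^kg\|\le bh^{-k}$, in the $\mathbb L_2$ or the uniform norm, then
$$\|\Delta^k_{r,s}g\|\le2^kb\,(1\wedge|s|/h)^k\le2^kb\,(|s|/h)^\alpha\qquad(0<\alpha\le k).\tag{7.3}$$
We fix a smooth function $\phi:\mathbb R\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$.

Lemma 1 and the next two lemmas are proved in the Appendix.

**Lemma 2.** *Let $\theta'$ be a neighbour of $\theta$, let $f\in\mathcal F_{\theta'}$, and let $\Pi_j$ be the projections associated with $\theta$.*

(a) *For all $t$ and $0\le j\le J$, $\ \|f_t-\sum_{l\le j}\Pi_lf_t\|\le Ca_j$.*

(b) *There is a map $\bar f:\mathbb R^{d_1}\to\mathbb L_2$ with $\sup_t\|\bar f_t-f_t\|\le Cn^{-1/2}$, such that $(\Pi_j\bar f)_j\in C\mathcal E_\theta(\mathbb L_2)$ and $\langle\bar f,u\rangle\in C\mathcal G_\theta$ whenever $\|u\|\le1$.*

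Below, "polynomial" means a polynomial of degree less than $k$ in each variable.

**Lemma 3.** *Let $Q$ be a box of dimension at most $d_1$, with sides $h_r$.*

(a) *If $g$ is continuous and $|\Delta_{r,s}^kg|\le e$ for all $r$ and $|s|\le h_r$, then some polynomial $p$ satisfies $|g-p|\le Ce$ on $Q$.*

(b) *There is an integer $R=R(k,d_1)$ with the following property. Cut each side of $Q$ into $R$ equal parts, and suppose that each sub-box contains at least $N_0$ of the points $t_1,\dots,t_n$. If $p$ is a polynomial and $y\in\mathbb R^n$ satisfies $|y_i-p(t_i)|\le e$ whenever $t_i\in Q$, then $\sup_Q|p|\le2e+2|y|/\sqrt{N_0}$.*

### 7.1 Proof of Theorem 1

Fix $m\ne m'$ and drop these indices from $w,u,z,\tau,T$. Set
$$v=\sqrt F|w|,\qquad\zeta=\sum_iw_i\langle f_{X_i},u\rangle-T.$$
If $w=0$ then $\zeta=0$, so assume $w\neq0$. Let $\mathbb E'$ denote expectation given the signs and the $Y_i$ with $\xi_i=1$. Under this conditioning $u$ is fixed, and $\mathbb E'u(Y_i)^2\le F$ when $\xi_i=-1$. Write
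$$\zeta=\Big\langle\sum_i\xi_iw_if_{X_i},u\Big\rangle+\Big(\sum_i(1-\xi_i)w_i\langle f_{X_i},u\rangle-\mathbb E'T\Big)+(\mathbb E'T-T).$$

The first term is at most $\|\sum_i\xi_iw_if_{X_i}\|$. By (7.2), it exceeds $v(1+\sqrt{2t})$ with probability at most $e^{-t}$. Since $|y-[y]_\tau|\le y^2/(4\tau)$, the second term is at most $v^2/(2\tau)=v\sqrt z/2$. By (7.1) with $b=2\tau$ and $V=4v^2$, the third exceeds $v\sqrt{8t}+2vt/(3\sqrt z)$ with probability at most $e^{-t}$.

For $t\ge z\ge1$, these three bounds add up to at most $7vt/\sqrt z$. Therefore
$$\mathbb P(\zeta>7v\sqrt z+7vs)\le2e^{-z-s}\qquad(s\ge0).$$
Integrating, and using (4.3) and the definition of $z$,
$$\mathbb E\{\zeta-7v\sqrt z\}_+^q\le2\Gamma(q+1)e^{-z}(7v)^q\le M^{-1}(q\sigma_m/2)^q.$$
Hence $Z_m=\max_{m'\neq m}\{\zeta-7v\sqrt z\}_+$ satisfies $(\mathbb EZ_m^q)^{1/q}\le q\sigma_m/2$.

Next,
$$\langle\hat f_m,u\rangle-T=\langle\hat f_m-f_x,u\rangle+\langle\mathcal B_wf,u\rangle+\zeta,$$
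and $7v\sqrt z\le(\sigma_m+\sigma_{m'})/2$. It follows that
$$A(m)\le\|\hat f_m-f_x\|+\max_{m'\ne m}\big\{\|\mathcal B_{w^{mm'}}f\|-\sigma_{m'}/2\big\}_++\sigma_m/2+Z_m.$$
We conclude with (2.2) and Minkowski's inequality. ∎

### 7.2 Proof of Proposition 1

The functions $K_j(\cdot-Y_i)$, $0\le j\le J$, are orthogonal. So the $i$th term of (4.2) has squared norm at most $4\sum_jD_jw_{j,i}^2$. These bounds sum to at most $4\rho_\theta^2$. By (7.2), the centred part of $\hat f_\theta$ contributes at most $C\rho_\theta$ to the risk.

Take $\bar f$ from Lemma 2 and put $e=f-\bar f$. The bias is
$$\Big(f_x-\sum_j\Pi_jf_x\Big)+\sum_j\mathcal B_{w_j}\Pi_j\bar f+\sum_j\mathcal B_{w_j}\Pi_je.$$
The first term has norm at most $Ca_J\le Cn^{-1/2}$. The second is an orthogonal sum, of norm at most $C\rho_\theta$ by Lemma 1(a). The norm of the third is at most
$$Cn^{-1/2}\Big(1+\sum_i\max_j|w_{j,i}|\Big)\le Cn^{-1/2}(1+\sqrt n\,\rho_\theta).$$
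The result follows since $\rho_\theta\ge n^{-1/2}$. ∎

### 7.3 Proof of Theorem 2

Let $\varphi$ be a compactly supported orthonormal wavelet of class $C^k$ (Daubechies, 1992). For a vector $l$ of $d_2$ nonnegative integers, and integers $0\le\nu_r<2^{l_r}$, put
$$e_{l,\nu}(y)=\prod_r2^{l_r/2}\varphi(2^{l_r}y_r-\nu_r).$$
These functions are orthonormal, have integral zero, and are supported in a fixed cube $I$.

Let $f^\circ\le1/2$ be a smooth density on $\mathbb R^{d_2}$, equal to a constant $c_0>0$ on $I$, with $\|\Delta_{r,s}^kf^\circ\|\le\frac12(1\wedge|s|)^k$. It is obtained by dilating a smooth compactly supported density that is constant and positive near the origin.

All conditional densities below equal $f^\circ$ outside $I$ and are within $c_0/2$ of it on $I$. In particular they are bounded by $1$. For two of them, $\chi^2(f'_t,f_t)\le2\|f_t'-f_t\|^2/c_0$, so
$$\mathrm{KL}(\mathbb P_{f'},\mathbb P_f)\le\log\mathbb E_f\Big(\frac{d\mathbb P_{f'}}{d\mathbb P_f}\Big)^2\le\frac2{c_0}\sum_i\|f'_{X_i}-f_{X_i}\|^2.\tag{7.4}$$
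For the unconditional laws, the same holds with the sum replaced by $n\int\|f_t'-f_t\|^2dP_X(t)$. The design enters the proof only through (7.4), so both versions of the theorem are proved together.

#### 7.3.1 One class

Let $(g_j)$ be admissible in the definition of $\rho_\theta$. Define $l(j)$ by $2^{l_r(j)}\le1/h_r(a_j)<2^{l_r(j)+1}$ in each response coordinate. The vectors $l(j)$ are distinct. The number $N_j$ of indices $\nu$ at level $l(j)$ is at least $2^{-d_2}D_j$. For signs $\varepsilon=(\varepsilon_{j\nu})$ and a small $\lambda>0$, set
$$E_j=N_j^{-1/2}\sum_\nu\varepsilon_{j\nu}e_{l(j),\nu},\qquad f^\varepsilon(t,y)=f^\circ(y)+\lambda\sum_jg_j(t)E_j(y).$$

The $E_j$ are orthonormal, which gives $(A_2)$ for $r\le d_1$ when $\lambda\le1$. At each level the supports have bounded overlap, so $|E_j|\le C$ and $\|\partial_r^kE_j\|\le Ch_r(a_j)^{-k}$. Thus $|f^\varepsilon-f^\circ|\le C\lambda\sqrt F$. For $r>d_1$, (7.3) bounds the $k$th difference of the perturbation by
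$$C\lambda\sqrt F\,L_r\sum_jh_r(a_j)^{\alpha_r}\Big(1\wedge\frac{|s|}{h_r(a_j)}\Big)^k\le C\lambda\sqrt F\,L_r|s|^{\alpha_r}.$$
Here we summed two geometric series, using $\alpha_*\le\alpha_r\le k-1$. Hence $f^\varepsilon\in\mathcal F_\theta$ for a sufficiently small $\lambda=c_F$.

By (7.4), changing one sign gives a divergence at most $C\lambda^2|g_j|_X^2/N_j$. This is at most $1/2$ for small $\lambda$, and the total variation distance is then at most $1/2$. So, under the uniform prior on $\varepsilon$, any guess of a given sign is wrong with probability at least $1/4$. Put $\varrho^2=\lambda^2\sum_jg_j(x)^2$. By Bessel's inequality, the Bayes value of $\mathbb E\|\tilde f-f_x^\varepsilon\|^2$ is at least $\varrho^2/4$. This is Assouad's argument.

All the $f_x^\varepsilon$ lie in the ball of radius $\varrho$ about $f^\circ$. Projecting $\tilde f$ onto this ball does not increase the loss and makes it at most $2\varrho$. Hence the maximal expected loss is at least $\varrho/8$. Taking the supremum over $(g_j)$ gives $\mathcal P(\psi)\ge c_F\rho_\theta/\psi_\theta$.

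#### 7.3.2 Two classes

We use a constrained risk argument, as in Brown and Low (1996). Suppose that $\psi_\theta\le\psi_{\theta'}$ and set $z=1+q\log(\psi_{\theta'}/\psi_\theta)$. Take $g\in\mathcal G_\theta$ and $g'\in\mathcal G_{\theta'}$ with $|g+g'|_X^2\le Fz$, and define
$$f_t=f^\circ-\lambda g(t)e_{0,0},\qquad f'_t=f^\circ+\lambda g'(t)e_{0,0}.$$
For a small $\lambda=c_F$, we have $f\in\mathcal F_\theta$ and $f'\in\mathcal F_{\theta'}$, and the right side of (7.4) is at most $z$. Put $\varrho=\|f_x-f'_x\|=\lambda|(g+g')(x)|$.

Let $\tilde f$ have risks at most $A\psi_\theta$ at $f$ and $A\psi_{\theta'}$ at $f'$. Suppose that $\varrho>16A\psi_{\theta'}$, and consider $\Omega=\{\|\tilde f-f_x\|\ge\varrho/2\}$. Markov's inequality gives
$$\mathbb P_f(\Omega)\le\Big(\frac{\psi_\theta}{8\psi_{\theta'}}\Big)^q,\qquad\mathbb P_{f'}(\Omega)\ge\frac78.$$
But the Cauchy–Schwarz inequality gives $\mathbb P_{f'}(\Omega)^2\le e^z\mathbb P_f(\Omega)\le e/8$, a contradiction. Therefore $A\ge\varrho/(16\psi_{\theta'})$. It remains to take the supremum over $g$ and $g'$. ∎

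### 7.4 Proof of Theorem 3

Let $f\in\mathcal F_\theta$ and let $m$ be the representative of the cell of $\theta$. For $m'\ne m$, write $w=w^{mm'}$ and $\omega=\omega_{mm'}(\sqrt{Fz_{mm'}})$. The two definitions of $z_{mm'}$ agree, since $\sigma$ is proportional to $\psi$. By the definition of $\Lambda_M$ and Lemma 1(b),
$$\sqrt{Fz_{mm'}}\,|w|\le\omega\le(\sigma_m\vee\sigma_{m'})/C_\star.$$
Apply Lemma 2(b) to the parameter $m$ and its neighbour $\theta$. Since $\mathcal G_m\subset\mathcal G_m+\mathcal G_{m'}$, Lemma 1(b) and (4.1) give
$$\|\mathcal B_wf\|\le\sup_{\|u\|\le1}|\mathcal B_w\langle\bar f,u\rangle|+Cn^{-1/2}(1+\sqrt n|w|)\le C'\omega,$$
where $C'$ depends only on $d,k,\alpha_*$.

Choose $C_\star=14\vee2C'$. Then (4.3) holds, and the last term in Theorem 1 is at most $\sigma_m$. By Proposition 1,
$$R_x^X(\hat f_{\hat m},f)\le C\rho_m+(4+q)\sigma_m\le C\Lambda_M(\psi)\psi_m\le2C\Lambda_M(\psi)\psi_\theta.$$
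The final projection does not increase the loss. ∎

### 7.5 Proof of Theorem 4

Take $x=0$. Decreasing $\delta$ by a factor at most two, and doubling $C_0$, we may assume that $N=n\delta$ is an integer. Write $\psi_\theta=\psi_\theta(N)$ and $\mu=\delta\nu_\gamma$. The main step is to show that, under $(D_-)$ and for some constant $C_2$,
$$\mathbb P\big(\Lambda_M(\psi)>C_2\big)\le Cn^{-q}.\tag{7.5}$$

#### 7.5.1 Bandwidths

For large $C_1$ we have $\prod_rL_r^{(1+\gamma_r)/\alpha_r}\le\sqrt N$ on $\Theta$. Hence
$$N^{-1/2}\le\psi_\theta\le N^{-c_1},$$
where $c_1>0$ does not depend on $C_1$. By increasing $C_1$, we can make $N^{c_1/k}/\log^4n$ larger than any prescribed constant. We do so below without further mention.

For $\psi_\theta\le a\le N^{-c_1}$, let $h=h(\theta,a)$ have as coordinates the powers of two with $h_r(a)/2<h_r\le h_r(a)$, $r\le d_1$. Then $n^{-C}\le h_r\le1/\log n$, so at most $(C\log n)^{d_1}$ vectors $h$ occur. Put $Q_h=\prod_r[0,h_r)$.

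The rate $\psi_\theta$ is the solution of
$$Na^2\prod_{r\le d_1}h_r(a)^{1+\gamma_r}=D_\theta(a).$$
The left side increases with $a$ and the right side decreases. Therefore
$$n\mu(Q_h)\ge c\,a^{-2}D_\theta(a)\ge c\,a^{-2}N^{c_1/k}.\tag{7.6}$$
When $a=\psi_\theta$, we also have $n\mu(Q_h)\le Ca^{-2}D_\theta(a)$.

#### 7.5.2 One class

Take $a=\psi_\theta$. Each sub-box of $Q_h$ in Lemma 3(b) has $\mu$-mass at least $c\mu(Q_h)$. By (7.6) and the Chernoff bound, all of them contain at least $cn\mu(Q_h)$ design points, except with probability $Ce^{-\log^2n}$. On this event, Lemma 3 gives
$$\omega_{\theta\theta}(\epsilon)\le Ca+C\epsilon\,a\,D_\theta(a)^{-1/2},$$
and Lemma 1(c) gives $\rho_\theta\le C\psi_\theta$. The event depends on $\theta$ only through $h$. So this bound holds for all $\theta\in\Theta$ with probability at least $1-Cn^{-q}$.

#### 7.5.3 Two classes

Let $a=\psi_\theta\vee\psi_{\theta'}$, $h=h(\theta,a)$ and $h'=h(\theta',a)$. Put $Q=Q_{h\vee h'}$ and $v=\mu(Q_h)\wedge\mu(Q_{h'})$. Let $S_h$ be the space of piecewise polynomials on the partition of $Q$ into translates of $Q_h$, and let $S=S_h+S_{h'}$. By Lemma 3(a), every $g\in\mathcal G_\theta+\mathcal G_{\theta'}$ is within $Ca$ of some $p\in S$, uniformly on $Q$.

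Many cells of the common refinement of the two partitions may contain no observation. We nevertheless construct weights that almost reproduce $p(0)$ for all $p\in S$. We do this by successive corrections on fresh batches, as in the golfing scheme of Gross (2011).

The orthogonal projections $P_h$ onto $S_h$ in $\mathbb L_2(Q,\mu)$ are tensor products of projections onto nested univariate spaces. Hence $P_hP_{h'}=P_{h'}P_h=P_{h\vee h'}$, and the projection onto $S$ is $P_h+P_{h'}-P_{h\vee h'}$. Let $\mathsf k$ be its kernel.

On the right half of any interval of $[0,\infty)$, the function $t^{\gamma_r}$ is at least $2^{-\gamma_r}$ times its supremum on the interval. Equivalence of norms on polynomials then gives $\sup_Ip^2\le C\mu(I)^{-1}\int_Ip^2d\mu$ on every cell $I$. So the kernel of $P_h$ is bounded by $C/\mu(I)$ on $I\times I$, and vanishes off these blocks. Also $\mu(I)\ge\mu(Q_h)$. Consequently, for all $t\in Q$,
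$$\|\mathsf k(\cdot,t)\|_{1}\le C_3,\qquad\|\mathsf k(\cdot,t)\|_2^2=\mathsf k(t,t)\le C_3/v,\tag{7.7}$$
where the norms are taken with respect to $\mu$ on $Q$.

Set $B=\lceil1/(2c_1)\rceil$, $b=\lfloor n/(B\lceil\log^2n\rceil)\rfloor$ and $\lambda=C_3/(bv)$. By (7.6),
$$\lambda\le a^2/\log^2n\le N^{-2c_1}\le1/2.$$
Let $\pi=d(\mu|_Q)/dP_X$, chosen with values in $[0,1]$ and equal to zero outside $Q$. Take $B$ disjoint batches of $b$ design points. Start from $\eta_0=\mathsf k(\cdot,0)$. For $l=1,\dots,B$, define
$$w_i=\frac{\eta_{l-1}(X_i)\pi(X_i)}b\quad(i\text{ in batch }l),\qquad\eta_l=\eta_{l-1}-\sum_{i\text{ in batch }l}w_i\,\mathsf k(\cdot,X_i).$$
Points outside $Q$ or outside the batches receive weight zero. By the reproducing property,
$$\mathcal B_wp=\int_Q\eta_B\,p\,d\mu\quad\text{for all }p\in S.\tag{7.8}$$

Let $\mathbb E_l$ denote expectation given the batches before the $l$th. Since $\eta_{l-1}\in S$, the sum subtracted at step $l$ has conditional mean $\eta_{l-1}$. Using (7.7) and $\pi\le1$, we get
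$$\mathbb E_l\|\eta_l\|_2^2\le\lambda\|\eta_{l-1}\|_2^2,\qquad\mathbb E_l\|\eta_l\|_1\le(1+C_3)\|\eta_{l-1}\|_1,$$
$$\mathbb E_l\sum_{\text{batch }l}w_i^2\le\|\eta_{l-1}\|_2^2/b,\qquad\mathbb E_l\sum_{\text{batch }l}|w_i|=\|\eta_{l-1}\|_1.$$
We have $\|\eta_0\|_2^2\le b\lambda$, $\|\eta_0\|_1\le C_3$ and $b\mu(Q)\le N$. Since $B$ is a constant, it follows that
$$\mathbb E\sum_i|w_i|\le C,\qquad\mathbb E|w|^2\le2\lambda,\qquad\mathbb E\|\eta_B\|_1^2\le N\lambda^{B+1}\le\lambda.$$

By Markov's inequality, with probability at least $1/2$ none of these three variables exceeds six times its bound. The sample allows $\lceil\log^2n\rceil$ independent trials, so one of them succeeds except with probability $2^{-\log^2n}$.

Take the weights of a successful trial, and $g$ and $p$ as above. Since $\sup_Q|p|\le C\sqrt F$, (7.8) gives
$$g(0)\le Ca\Big(1+\sum_i|w_i|\Big)+\|\eta_B\|_1\sup_Q|p|+|w|\,|g|_X\le Ca\Big(1+\frac{|g|_X}{\log n}\Big).$$
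The construction depends only on $(h,h')$. A union bound shows that, with probability at least $1-Cn^{-q}$,
$$\omega_{\theta\theta'}(\log n)\le C(\psi_\theta\vee\psi_{\theta'})\quad\text{for all }\theta,\theta'\in\Theta.\tag{7.9}$$
Finally $Fz_{\theta\theta'}\le C\log^2n$. Together with (4.1) and Section 7.5.2, this proves (7.5).

#### 7.5.4 Conclusion

Let $\hat N$ be the largest integer $N'\in[1,n]$ with $\Lambda_M(\psi(N'))\le C_2$, and let $\hat N=1$ if there is none. This is a function of the design. Set $\hat f=\hat f^{\psi(\hat N)}$.

By (7.5), $\hat N\ge N$ with probability at least $1-Cn^{-q}$. In that case Theorem 3 bounds the conditional risk by $C\psi_\theta(\hat N)\le C\psi_\theta(N)$. The loss is always at most $2\sqrt F$, so the remaining event contributes at most $C\sqrt F/n\le C\psi_\theta$. This proves (i).

Now assume $(D_+)$ as well. Take $a=\psi_\theta$, $h=h(\theta,a)$, and $1\le j\le J$ with $a_j\le a<a_{j-1}$. Consider the family whose only nonzero member is
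$$g_j(t)=ca_j\prod_r\phi(t_r/h_r).$$
By (7.3), it lies in $\mathcal E_\theta(\mathbb R)$ for small $c$. The support of $g_j$ has $P_X$-mass at most $C\mu(Q_h)$, and $n\mu(Q_h)\le Ca^{-2}D_j$. So $n\int g_j^2dP_X\le D_j$ for small $c$. Theorem 2, applied to the subclass with $F=1$, gives the lower bound in (ii).

By (7.6) and the Chernoff bound, with probability at least $1-Cn^{-q}$ each of these supports contains at most $Cn\mu(Q_h)$ design points. Then $|g_j|_X^2\le D_j$ for small $c$, so $\rho_\theta\ge c\psi_\theta$ for all $\theta$. Combined with Section 7.5.2 and (7.9), this gives $\rho_\theta\le C\psi_\theta$ and $\Lambda_M(\rho)\le C$ with probability at least $1-Cn^{-q}$. We conclude by Theorem 3, as for (i). ∎

### 7.6 Proof of Proposition 2

*Upper bounds.* For a bounded function on the line, Marchaud's inequality (DeVore and Lorentz, 1993, Chapter 2) states that its moduli of smoothness satisfy
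$$\varpi_1(t)\le Ct\int_t^\infty\varpi_k(s)s^{-2}ds.$$
Hence every $g\in\mathcal G_\theta\cup\mathcal G_{\theta'}$ is Hölder of order $\min(\beta_2,1/2)$ in each variable, with a uniform constant. By the choice of $\kappa$,
$$|g(U,V)-g(U,0)|\le CU^{\beta_1}.$$

Apply Lemma 3 to $g(\cdot,0)$ on $[0,h]$, using the observations of the form $(U,V)$. For $h\le1$, with probability at least $1-C\exp(-cnh^\ell)$,
$$\omega_{\theta\theta}(\epsilon)\le C\Big(h^{\beta_1}+\frac\epsilon{\sqrt{nh^\ell}}\Big),\qquad\omega_{\theta\theta'}(\epsilon)\le C\Big(h^{\beta_2}+\frac\epsilon{\sqrt{nh^\ell}}\Big).$$
Taking $h=v_n^{1/\beta_1}$, and $a=v_n$ in Lemma 1(c), gives $\rho_\theta\le Cv_n$. By symmetry, $\rho_{\theta'}\le Cv_n$. Taking $h=(v'_n)^{1/\beta_2}$ gives $\omega_{\theta\theta'}(1)\le Cv'_n$.

The exceptional probabilities are smaller than any power of $1/n$, and the loss of $\hat f^\psi$ is bounded. Theorem 3 with $\psi\equiv1$, applied to each class and to the pair, gives the upper bounds.

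*Lower bounds.* We use the unconditional version of Theorem 2 with $\psi\equiv1$. Put $\chi(t)=\phi(t_1)\phi(t_2)$.

For one class, take $a_j\le v_n<a_{j-1}$ and $g_j(t)=ca_j\chi(t/v_n^{1/\beta_1})$. This function has the required smoothness for both $\theta$ and $\theta'$, and
$$n\int g_j^2dP_X\le nv_n^{2+\ell/\beta_1}=v_n^{-1/\beta_3}\le D_j.$$
This gives the lower bound $cv_n$.

For the union, put $H=(v_n')^{1/\beta_1}$ and $h=(v_n')^{1/\beta_2}\le H$. Define
$$g(t)=cv_n'\chi(t/H)\Big(\phi\big(\tfrac{t_2}{2h}\big)-\tfrac12\Big),\qquad g'(t)=cv_n'\chi(t/H)\Big(\phi\big(\tfrac{t_1}{2h}\big)-\tfrac12\Big).$$
By (7.3), $g\in\mathcal G_\theta$ and $g'\in\mathcal G_{\theta'}$ for small $c$. If $\chi(X/H)\ne0$, then $V\le H^\kappa\le h$. Therefore
$$(g+g')(X)=cv_n'\,\chi(X/H)\,\phi\big(\tfrac U{2h}\big).$$
It follows that $n\int(g+g')^2dP_X\le c^22^\ell\le1$ for small $c$, while $(g+g')(0)=cv_n'$. This gives the lower bound $cv'_n$. ∎

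### 7.7 Proof of Proposition 3

Put $M=\lfloor\sqrt{\log n}\rfloor$, $K=\log n$, $N=\lfloor\sqrt n\rfloor$ and $v=N^{-1/2}$. For $1\le m\le M$, let the $m$th parameter have
$$\alpha=(1,1,1),\qquad L=(K^m,K^{M+1-m},1).$$
These parameters lie in $\Theta_n$ for large $n$. Set $b_m=vK^{-m}$ and $b_m'=vK^{m-M-1}$. The $m$th cluster is $\{(ib_m,jb'_m):1\le i,j\le k\}$. Place $N$ design points at the origin, and spread the others as evenly as possible over the points of the clusters.

The observations at the origin give $\omega_{mm'}(\epsilon)\le\epsilon v$. The function $cv\,\phi(t_1/b_m)\phi(t_2/b_m')$ lies in $\mathcal G_m$ and vanishes on all clusters, so $\rho_m\ge cv$.

Conversely, let $g\in\mathcal G_m+\mathcal G_m$. Taking $k$th differences in each variable expresses $g(0)$ as a fixed linear combination of the values of $g$ on cluster $m$, up to an error $Cv$. Hence $\omega_{mm}(\epsilon)\le C(v+\epsilon\sqrt{M/n})$, and Lemma 1(c) gives
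$$\rho_m\le C\big(v+\sqrt{M/(nv)}\big)\le Cv.$$
Thus $\Lambda_1(\rho)\le C$.

For the lower bound, let $e_1,\dots,e_M$ be distinct wavelets of Section 7.3 at level $\lceil\log_2M\rceil$. Let $\chi$ be a smooth function on $\mathbb R$, equal to $1$ on $[1,k]$ and supported in $[1/2,2k]$. With $\varrho=cv\sqrt{\log M}$, define $f_t^m=f^\circ+\varrho\,G_m(t)$, where
$$G_m(t)=e_m+\sum_{l<m}(e_l-e_m)\chi(t_1/b_l)+\sum_{l>m}(e_l-e_m)\chi(t_2/b_l').$$

By (7.3), $\varrho\|\Delta^k_{r,s}G_m\|\le C\varrho L_r|s|/(Kv)$ for $r=1,2$, and $\varrho/(Kv)\to0$. The $e_l$ and their $k$th derivatives are bounded by a power of $M$, whereas $\varrho\le n^{-1/5}$. So $f^m\in\mathcal F_m$ for large $n$.

When $K>4k$, we have $G_m=e_l$ on cluster $l$, whatever the value of $m$. Also $G_m(0)=e_m$. By (7.4), the pairwise divergences are at most $CN\varrho^2=Cc^2\log M$. The slices at the origin are at distance $\sqrt2\varrho$ from one another. For small $c$, Fano's inequality shows that every estimator has risk at least a constant times $\varrho$ at one of the $f^m$. Since $\rho_m\le Cv$, we get $\mathcal P(\rho)\ge c'\sqrt{\log M}$. ∎

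## A Proofs of technical results

### A.1 Proof of Lemma 1

(a) Denote the left side of the inequality by $\Phi(w,G)$. It depends on $G$ only through the Gram matrices of $(G_j(x),G_j(X_1),\dots,G_j(X_n))$, $0\le j\le J$. It is affine in these matrices and convex in $w$. The set of attainable families of Gram matrices is convex: consider $(\sqrt\lambda G_j,\sqrt{1-\lambda}G_j')$ in $\mathbb L_2\oplus\mathbb L_2\simeq\mathbb L_2$.

For $v_0,\dots,v_n\in\mathbb L_2$ and $D>0$,
$$\min_{w\in\mathbb R^n}\Big\{\Big\|v_0-\sum_iw_iv_i\Big\|^2+D|w|^2\Big\}=\max\Big\{\langle u,v_0\rangle^2:\ \|u\|^2+\frac1D\sum_i\langle u,v_i\rangle^2\le1\Big\}.$$
Indeed, the left side is the squared distance in $\mathbb L_2\oplus\mathbb R^n$ from $(v_0,0)$ to the subspace $\{(\sum_iw_iv_i,-\sqrt Dw)\}$. The orthogonal complement of this subspace is $\{(u,D^{-1/2}(\langle u,v_i\rangle)_i)\}$.

Apply this identity to each $G_j$ with $D=D_j$, and let $u_j$ be a maximizer. The family $g_j=\langle u_j,G_j\rangle$ is admissible in Definition 1. Hence $\min_w\Phi(w,G)\le\rho_\theta^2$, and the minimizer lies in the compact convex set $W=\{w:\sum_jD_j|w_j|^2\le\rho_\theta^2\}$. The minimax theorem for a continuous convex–concave function on a product of convex sets, one of them compact (Sion, 1958), gives $\min_{w\in W}\sup_G\Phi(w,G)\le\rho_\theta^2$.

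(b) Write $g(X)=(g(X_i))_i$ and define
$$\Omega(y)=\sup\{g(x):g\in\mathcal G_\theta+\mathcal G_{\theta'},\ |g(X)-y|\le\epsilon\}.$$
This function is concave, bounded above, and finite near $0$. So it has a supergradient $w$ at $0$. Take $y=g(X)-\epsilon w/|w|$, or $y=g(X)$ if $w=0$. Then
$$g(x)\le\Omega(y)\le\omega_{\theta\theta'}(\epsilon)+\sum_iw_ig(X_i)-\epsilon|w|.$$
The same inequality holds for $-g$.

(c) Let $(g_j)$ be admissible. The indices with $a_j<a$ contribute at most $2a$ to $(\sum_jg_j(x)^2)^{1/2}$. On the remaining indices, choose a unit vector $(c_j)$ in the direction of $(g_j(x))$, and put $g=\sum c_jg_j$. Their contribution is then $g(x)$. By the Cauchy–Schwarz inequality, $g/2\in\mathcal G_\theta$ and
$$|g|_X^2\le\sum_{a_j\ge a}D_j\le2D_\theta(a).$$
We conclude with (4.1). ∎

### A.2 Proof of Lemma 2

Put $\tau=(2^{-k}n^{-3/2})^{1/\alpha_*}$. Then $\tau\le h_r(a_j)\le1$ for $j\le J$. Since $\tau^{-1/\log n}\le C$,
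$$L_r'|s|^{\alpha_r'}\le CL_r|s|^{\alpha_r}\qquad(\tau\le|s|\le1/\tau).\tag{A.1}$$

(a) If $|\zeta|\ge1/h$, the average of $|e^{is\zeta}-1|^{2k}$ over $s\in[0,h]$ is at least a positive constant depending only on $k$. By Plancherel's formula and $(A_2)$, the part of $f_t$ whose frequency in coordinate $r$ exceeds $1/h$ in absolute value has norm at most $CL_r'h^{\alpha'_r}$. Take $h=h_r(a_j)$, use (A.1), and sum over $r>d_1$.

(b) We use the classical Steklov means. Let $U$ be a sum of $k$ independent uniform variables on $[0,1]$, and let $\mathbf e_r$ be the $r$th coordinate vector. For $r\le d_1$, set
$$S_rG(t)=-\sum_{l=1}^k(-1)^l\binom kl\,\mathbb E\,G(t+l\tau U\mathbf e_r).$$
These operators have norm at most $2^k$ for $\sup_t\|\cdot\|$. They commute with each other, with differences and with the $\Pi_j$. Moreover,
$$G-S_rG=(-1)^k\,\mathbb E\,\Delta_{r,\tau U}^kG,\qquad\partial_r^k\,\mathbb E\,G(\cdot+l\tau U\mathbf e_r)=(l\tau)^{-k}\Delta^k_{r,l\tau}G.$$

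Let $\bar f=S_1\cdots S_{d_1}f$. The first identity gives $\|\bar f_t-f_t\|\le Cn\tau^{\alpha_*}\le Cn^{-1/2}$. We also have $\|\bar f_t\|\le C\sqrt F$ and, by (a), $\|\Pi_j\bar f_t\|\le C\bar a_j$.

It remains to show that $\|\Delta^k_{r,s}\bar f_t\|\le CL_r|s|^{\alpha_r}$ for $r\le d_1$.

- If $\tau\le|s|\le1/\tau$, this follows from (A.1).
- If $|s|>1/\tau$, it follows from $L_r|s|^{\alpha_r}\ge\sqrt F$.
- If $|s|<\tau$, the second identity and (A.1) give $\|\partial_r^k\bar f_t\|\le CL_r\tau^{\alpha_r-k}$. Hence $\|\Delta^k_{r,s}\bar f_t\|\le CL_r\tau^{\alpha_r-k}|s|^k\le CL_r|s|^{\alpha_r}$.

The two stated inclusions follow by the Bessel and Cauchy–Schwarz inequalities. ∎

### A.3 Proof of Lemma 3

(a) Whitney's theorem (DeVore and Lorentz, 1993, Chapter 6) states that a continuous function on an interval of length $h$ is within $C\varpi_k(h)$ of a polynomial of degree less than $k$. Let $I_r$ denote Lagrange interpolation at $k$ equally spaced nodes in coordinate $r$. It is a bounded projection for the uniform norm, so $|g-I_rg|\le Ce$ on $Q$. Take $p=(\prod_rI_r)g$ and write $g-p=\sum_rI_1\cdots I_{r-1}(g-I_rg)$.

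(b) Rescale $Q$ to the unit cube. By equivalence of norms, $\sup_Q|\nabla p|\le C\sup_Q|p|$. So for a large fixed $R$, we have $|p|\ge\frac12\sup_Q|p|$ on one sub-box. At the points $t_i$ of this sub-box, $|y_i|\ge\frac12\sup_Q|p|-e$. There are at least $N_0$ such points, which gives the claim. ∎
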